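\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Boundary effects on $k$-nearest neighbor graphs]{Boundary effects in $\ell_p$-based semi-supervised learning on $k$-nearest neighbor graphs}
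\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the continuum limit of game-theoretic $p$-Laplacian learning on symmetric $k$-nearest neighbor ($k$-NN) graphs in a bounded domain of $\R^d$ whose boundary need not be labeled. Flores, Calder and Lerman identified the limiting operator in the interior, and proved convergence, without a rate, when a strip along the whole boundary is labeled. We allow any nonempty set of labels, such as one label per class, and prove uniform convergence at an algebraic rate for all $d<p\le\infty$.

For finite $p$ we extend their consistency theorem up to the boundary, and find that the limit satisfies the Neumann condition. For Lipschitz learning ($p=\infty$) the boundary layer survives in the limit. We obtain the absolutely minimal Lipschitz extension for a metric in which travel along the boundary is cheaper by the factor $2^{-1/d}$. As a consequence, for every smooth domain and density there is a problem with two labels in which Lipschitz learning and all large finite $p$ assign opposite classes to an open set.
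\end{abstract}

\maketitle

\section{Introduction}

Labels are usually the expensive part of a data set, and graph-based semi-supervised learning tries to manage with very few of them. One joins similar data points by edges and extends the labels by solving an elliptic equation on the resulting graph. The harmonic extension \cite{ZGL} degenerates when labels are scarce \cite{NSZ}. This led El Alaoui et al.\ \cite{EA} to propose the $p$-Laplacian with $p$ larger than the dimension $d$; the variational form of this model is analyzed in \cite{ST}. We study the game-theoretic form. Given data $\X_n$, a labeled subset $\mO\subset\X_n$ and labels $g$, it solves
\begin{equation}\label{eq:bvp}
\mL_pu_n=0\ \text{ in }\X_n\setminus\mO,\qquad u_n=g\ \text{ on }\mO,
\end{equation}
where $\mL_p$, defined in \eqref{eq:Lp}, combines the random walk Laplacian with the graph $\infty$-Laplacian. The case $p=\infty$ is called Lipschitz learning.

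Applications mostly use symmetric $k$-NN graphs. For data sampled from a density $\rho$ on a domain $\Omega$, Flores, Calder and Lerman \cite[Theorem 2.14]{FCL} proved that $\mL_p$ is consistent on such graphs with
\begin{equation}\label{eq:Dp}
\Delta^s_pu=\rho^{-2/d}\Big[\tfrac1p\Delta u+\big(1-\tfrac2p\big)\Delta_\infty u+\big(\tfrac1p-\tfrac1d\big)\nabla\log\rho\cdot\nabla u\Big],
\end{equation}
where $\Delta_\infty u=|\nabla u|^{-2}\nabla u^T\nabla^2u\nabla u$. (We write the operator as it results from Lemmas 2.18 and 2.21 there.) The drift persists at $p=\infty$, so Lipschitz learning on a $k$-NN graph uses the unlabeled data. Their theorem applies only outside a boundary strip of width proportional to $(k/n)^{1/d}$. Accordingly, their convergence theorem \cite[Theorem 2.23]{FCL} assumes that every vertex in this strip is labeled. This excludes the problems with a handful of labels for which the model was designed.

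Problems with few labels have mainly been studied on $\eps$-ball graphs. Calder proved convergence on the torus for $d<p<\infty$ \cite{C1} and for $p=\infty$ \cite{C2}, without rates. In bounded domains, Calder, Slep\v{c}ev and Thorpe \cite{CST} obtained rates and the Neumann condition for $p=2$, with a growing number of labels. For $p=\infty$, Bungert, Calder and Roith \cite{BCR1} obtained rates for general label sets, the limit being the absolutely minimal Lipschitz extension (AMLE) for the geodesic distance of $\Ob$. They reached the connectivity scale in \cite{BCR2}, for uniform data and a labeled boundary. Related models are treated in \cite{CD,Shi}. On $k$-NN graphs, Alamgir and von Luxburg \cite{AvL} showed that shortest paths away from the boundary measure length with the weight $\rho^{1/d}$.

The boundary of a $k$-NN graph has a feature that is absent from $\eps$-ball graphs. A point on $\partial\Omega$ finds its neighbors in a half ball, so its radius is $2^{1/d}$ times that of a nearby interior point. Thus the graph has a thin layer of long edges along $\partial\Omega$. We determine the effect of this layer on \eqref{eq:bvp}.

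\subsection{Main results and contributions}

\subsubsection{Consistency up to the boundary}
Theorem \ref{thm:cons} extends \cite[Theorem 2.14]{FCL} to every vertex of the graph, for $2\le p<\infty$. After an explicit change of variables in the layer, $\mL_p$ is consistent there with the Neumann condition. The theorem also sharpens the interior error. The bound in \cite{FCL} tends to zero only if $k\gg\sqrt{n\log n}$, while ours does so when
\begin{equation}\label{eq:range}
n^{a}(\log n)^{1-a}\ll k\ll n,\qquad a=\max\big\{\tfrac13,\tfrac2{d+2}\big\}.
\end{equation}
This is the same range for $d=2$ and a larger one for $d\ge3$.

\subsubsection{Convergence with arbitrary labels}
For $d<p<\infty$, Theorem \ref{thm:finite} shows that $u_n$ converges uniformly, at an algebraic rate, to the minimizer of $\int_\Omega\rho^{1-p/d}|\nabla u|^p\,dx$ subject to the labels. It holds for all label sets at once, with constants that do not depend on the label set.

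\subsubsection{A different limit for Lipschitz learning}
For $p=\infty$ and $\log n\ll k\ll n$, Theorem \ref{thm:inf} gives uniform convergence, with an explicit rate, to the AMLE for the length element
\begin{equation}\label{eq:weight}
\rho_*|dx|,\qquad \rho_*=\begin{cases}\rho^{1/d}&\text{in }\Omega,\\ 2^{-1/d}\rho^{1/d}&\text{on }\partial\Omega.\end{cases}
\end{equation}
The factor $2^{-1/d}$ cannot be seen from \eqref{eq:Dp}, or from the limit problems with $p<\infty$. Corollary \ref{cor:commute} shows that it changes the predicted classes. In particular, the limits $n\to\infty$ and $p\to\infty$ do not commute.

\section{Continuum limits with an unlabeled boundary}

We first construct the graph, then prove consistency, and then treat $p<\infty$ and $p=\infty$ in turn. The facts that we quote about the continuum problems are stated in Appendix \ref{sec:app}.

\subsection*{Notation}
Constants $C,c>0$, including those in $O(\cdot)$, depend only on $\Omega,\rho,\eta,p$. Balls are closed, $v_d$ is the volume of the unit ball, and $a_+=\max\{a,0\}$. We use the quantities
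\[
\eps=\Big(\frac{k}{nv_d}\Big)^{1/d},\qquad \xi=\Big(\frac{\log n}{k}\Big)^{1/2},\qquad \zeta=\Big(\frac{\log n}{k}\Big)^{1/d},\qquad \lambda=\eps+\frac{\xi+\zeta^2}{\eps}.
\]
We always assume $\eps,\zeta\le c$. Then $\xi\le\zeta\le\lambda$, and $\lambda\to0$ is equivalent to \eqref{eq:range}.

\subsection{Graph construction}
The setting is that of \cite{FCL}. Let $d\ge2$ and let $\Omega\subset\R^d$ be bounded, open and connected, with smooth boundary. Any $x,y\in\Ob$ are then joined in $\Ob$ by a curve of length at most $C|x-y|$. Let $\X_n=\{X_1,\dots,X_n\}$ be an i.i.d.\ sample from a positive density $\rho\in C^2(\Ob)$. The kernel $\eta:[0,\infty)\to[0,\infty)$ is smooth and nonincreasing, with $\eta(1/2)>0$, $\eta=0$ on $[1,\infty)$ and $\int_{\R^d}\eta(|z|)\,dz=1$. We put $\sigma_\eta=\int_{\R^d} z_1^2\eta(|z|)\,dz$, and assume that for some $r_0\in(0,1)$ and $\theta_0>0$,
\begin{equation}\label{eq:kernel}
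t\eta(t)+\theta_0(t-r_0)^2\le r_0\eta(r_0)\qquad(0\le t\le1).
\end{equation}
In particular $r_0\eta'(r_0)=-\eta(r_0)$.

Let $\eps_k(x)$ be the smallest radius of a ball about $x$ that contains $k$ sample points, and set
\[
w_{xy}=\eta\Big(\frac{|x-y|}{\max\{\eps_k(x),\eps_k(y)\}}\Big).
\]
For $2\le p\le\infty$ put $A_p=2/(p\sigma_\eta)$ and $B_p=(1-2/p)/(r_0^2\eta(r_0))$. The game-theoretic $p$-Laplacian is
\begin{equation}\label{eq:Lp}
\mL_pu(x)=\frac{\mN_x[u-u(x)]}{\eps^2},\qquad
\mN_x[f]=A_p\frac{\sum_yw_{xy}f(y)}{\sum_yw_{xy}}+B_p\Big(\max_yw_{xy}f(y)+\min_yw_{xy}f(y)\Big),
\end{equation}
where $y$ ranges over $\X_n$. The map $\mN_x$ is odd and order preserving. On a connected graph with $\mO\ne\emptyset$, problem \eqref{eq:bvp} has a unique solution, and $\min_\mO g\le u_n\le\max_\mO g$ \cite{C1,C2}.

Fix a smooth function $h$ on $\R^d$ that is positive in $\Omega$, equals the signed distance to $\partial\Omega$ near $\partial\Omega$, and has $|\nabla h|\le1$. Near $\partial\Omega$ we write $\partial_\nu=-\nabla h\cdot\nabla$ for the outward derivative. For $t\ge0$ define $R(t)$ by
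\[
|B(te_d,R(t))\cap\{x_d\ge0\}|=v_d.
\]
The function $R$ is nonincreasing and $1$-Lipschitz, with $R(0)=2^{1/d}$ and $R=1$ on $[1,\infty)$. Set
\[
\ell(x)=\eps\rho(x)^{-1/d},\qquad s(x)=\ell(x)R\big(h(x)/\ell(x)\big),\qquad T=3(2/\min\rho)^{1/d}.
\]
Then $s$ is $C$-Lipschitz and $\ell\le s\le2^{1/d}\ell\le T\eps/3$.

Consider a deterministic family of functions $f_x$, with $|f_x|\le C$ and $f_x$ supported in $B(x,T\eps)$. Condition on $X_j=x$, apply Bernstein's inequality, and take a union bound over $j$. With probability at least $1-n^{-3}$ we obtain
\begin{equation}\label{eq:bern}
\Big|\sum_{y\in\X_n}f_x(y)-n\int_\Omega f_x\rho\,dy\Big|\le Ck\xi\qquad\text{for all }x\in\X_n.
\end{equation}
We use \eqref{eq:bern} for a bounded number of families, none of which depends on a test function or on the labels. Let $\mG$ be the event that \eqref{eq:bern} holds for these families and that
\begin{equation}\label{eq:cover}
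\dist(x,\X_n)\le C(\log n/n)^{1/d}\le C\zeta\eps\qquad\text{for all }x\in\Ob.
\end{equation}
By \cite[Proposition 2.9]{FCL}, \eqref{eq:cover} fails with probability at most $n^{-3}$ when $C$ is large. Hence
\[
\mathbb P(\mG)\ge1-n^{-2}.
\]
All arguments below are deterministic and take place on $\mG$.

\begin{lemma}\label{lem:sample}
On $\mG$, every $x\in\X_n$ satisfies $\eps_k(x)=s(x)(1+O(\xi+\eps))$. If $h(x)\ge T\eps/2$, then $\eps_k(x)=\ell(x)(1+O(\xi+\eps^2))$. Edges have Euclidean length at most $T\eps/2$, and $B(x,T\eps)$ contains at most $Ck$ vertices. Any two vertices $x,y$ are joined by a path of at most $C(1+|x-y|/\eps)$ edges, each of weight at least $\eta(1/2)$.
\end{lemma}

\begin{proof}
For $c\eps\le t\le T\eps$, the smoothness of $\partial\Omega$ and $\rho$ gives
\[
\int_{B(x,t)\cap\Omega}\rho\,dy=\rho(x)\,|B(h(x)e_d,t)\cap\{y_d\ge0\}|\,(1+O(\eps)).
\]
When $B(x,t)\subset\Omega$ the error is $O(\eps^2)$, by symmetry. At $t=s(x)$ the main term equals $k/n$. Multiplying $t$ by $1\pm\vartheta$ changes it by at least $c\vartheta k/n$. So \eqref{eq:bern}, applied to indicators of balls, gives the bounds on $\eps_k$, on the edge lengths and on the number of vertices. For the last claim, place points with spacing $c\eps$ on a curve from $x$ to $y$ and use \eqref{eq:cover}.
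\end{proof}

\subsection{Consistency up to the boundary}
Let $0<\beta\le1$ and $\eps\le r\le1$. We call $\psi$ a \emph{test function at $x$ of scale $r$} if $G:=|\nabla\psi(x)|>0$ and
\[
|\nabla^2\psi|\le Gr^{-1},\qquad[\nabla^2\psi]_{C^{0,\beta}}\le Gr^{-1-\beta}\qquad\text{on }B(x,3T\eps).
\]
For $p<\infty$ we fix a large constant $\Lambda$, chosen in the proof below, and define
\begin{equation}\label{eq:P}
\varphi(t)=\begin{cases}T+\Lambda^{-1}\big(e^{\Lambda(t-T)}-1\big),&0\le t\le T,\\ t,&t\ge T,\end{cases}
\qquad Px=x+\big(\eps\varphi(h(x)/\eps)-h(x)\big)\nabla h(x).
\end{equation}
The function $\varphi$ is increasing, convex and $1$-Lipschitz, and $0\le\varphi(t)-t\le T$. So $P:\Ob\to\Ob$ is the identity on $\{h\ge T\eps\}$, and it pushes the layer $\{h<T\eps\}$ along the normals toward its inner edge.

\begin{theorem}[Consistency up to the boundary]\label{thm:cons}
On $\mG$, the following hold for every $x\in\X_n$.
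\begin{enumerate}
\item[(i)] Let $2\le p\le\infty$ and $h(x)\ge T\eps$. Every test function $\psi$ at $x$ of scale $r$ satisfies
\[
|\mL_p\psi(x)-\Delta_p^s\psi(x)|\le CG\big(\lambda+\eps^\beta r^{-1-\beta}\big).
\]
\item[(ii)] Let $2\le p<\infty$ and $h(x)<T\eps$. For every test function $\psi$ at $Px$ of scale $r$ there is $\kappa\in[c,C]$ with
\[
|\eps\,\mL_p(\psi\circ P)(x)+\kappa\,\partial_\nu\psi(Px)|\le CG\big(\zeta+\eps r^{-1}\big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Part (i) with $\beta=1$ is \cite[Theorem 2.14]{FCL}, with the error term $\zeta/\eps$ improved to $\zeta^2/\eps$. We also keep track of the scale $r$, which is needed near the labels.

The reason for $P$ in part (ii) is that the layer does not always push inward. A vertex on $\partial\Omega$ has its neighbors on the inner side. A vertex at depth $\ell(x)$, however, receives extra weight from the outer side through the symmetrization. The map $P$ is a corrector for this change of sign, in the spirit of Evans' perturbed test functions \cite{Ev}.
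\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:cons}]
We may assume $G=1$. Write $\ell=\ell(x)$. Only vertices $y\in B(x,T\eps/2)$ have nonzero weight.

(i) Put $y=x+\ell z$, $q=\nabla\psi(x)$, $H=\nabla^2\psi(x)$, $b=-\frac1d\nabla\log\rho(x)$ and $E=\xi+\zeta^2+(\eps/r)^{1+\beta}$. Lemma \ref{lem:sample} gives $\max\{\eps_k(x),\eps_k(y)\}=\ell(1+\ell(b\cdot z)_++O(\xi+\eps^2))$. By Taylor expansion,
\begin{equation}\label{eq:expand}
\ell^{-1}w_{xy}(\psi(y)-\psi(x))=f_0(z)+\ell f_1(z)+O(E),
\end{equation}
where
\[
f_0(z)=\eta(|z|)\,q\cdot z,\qquad f_1(z)=\tfrac12\eta(|z|)z^THz-|z|\eta'(|z|)(b\cdot z)_+\,q\cdot z.
\]
The function $f_1$ is $C/r$-Lipschitz. For $z_0=r_0q$ and $z\neq0$ we have
\[
f_0(z_0)-f_0(z)=\big(r_0\eta(r_0)-|z|\eta(|z|)\big)+\tfrac12|z|\eta(|z|)\big|q-z/|z|\big|^2.
\]
By \eqref{eq:kernel}, this lies between $c|z-z_0|^2$ and $C|z-z_0|^2$ for $|z|\le C$. Hence $f_0+\ell f_1$ exceeds its value at $z_0$ by at most $C\eps^2/r^2$. By \eqref{eq:cover}, some vertex has $|z-z_0|\le C\zeta$, and there it falls short of that value by at most $C(\zeta^2+\zeta\eps/r)$. So the maximum of \eqref{eq:expand} over the vertices is $f_0(z_0)+\ell f_1(z_0)+O(E)$. The same holds for the minimum, with $-z_0$ in place of $z_0$. Since $r_0\eta'(r_0)=-\eta(r_0)$, the maximum and the minimum add up to
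\begin{equation}\label{eq:maxmin}
\ell\,r_0^2\eta(r_0)\big(q^THq+b\cdot q\big)+O(E).
\end{equation}

For the average we apply \eqref{eq:bern} to the functions $\eta$, $\eta z_i$, $\eta z_iz_j$ and $|z|\eta'(b\cdot z)_+z_i$, where $\eta,\eta'$ are evaluated at $|z|$. We have $n\ell^d\rho(x+\ell z)=(k/v_d)(1-d\ell\,b\cdot z+O(\eps^2))$. Symmetry and integration by parts give
\[
-\int|z|\eta'(|z|)(b\cdot z)_+\,q\cdot z\,dz=\tfrac{d+2}{2}\sigma_\eta\,b\cdot q.
\]
Therefore $v_d/k$ times the sum of \eqref{eq:expand} over $y$ equals
\begin{equation}\label{eq:avg}
\tfrac12\ell\sigma_\eta\big(\tr H+(2-d)\,b\cdot q\big)+O(E).
\end{equation}
Also $(v_d/k)\sum_yw_{xy}=1+O(\xi+\eps)$, and dividing by this changes \eqref{eq:avg} by $O(E)$. Inserting \eqref{eq:maxmin} and \eqref{eq:avg} in \eqref{eq:Lp} gives $\mL_p\psi(x)=\Delta_p^s\psi(x)+O(E/\eps)$, as required.

(ii) Put $\mathbf n=\nabla h(x)=\nabla h(Px)$ and write $\nabla\psi(Px)=q-\mu\mathbf n$, where $q\perp\mathbf n$ and $\mu=\partial_\nu\psi(Px)$. By oddness we may assume $\mu\ge0$. Let $t=h(x)/\eps$ and
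\[
h_0(y)=h(x)+\mathbf n\cdot(y-x),\qquad f(y)=q\cdot(y-x),\qquad e(y)=\varphi(h(y)/\eps)-\varphi(t).
\]
On $B(x,T\eps)$ we have $h=h_0+O(\eps^2)$ and $\nabla h=\mathbf n+O(\eps)$. So \eqref{eq:P} gives
\begin{equation}\label{eq:layer}
\psi(Py)-\psi(Px)=f(y)-\mu\eps\,e(y)+O(\eps^2/r).
\end{equation}

We first show that the tangential part cancels. By Lemma \ref{lem:sample}, $w_{xy}=W(y)+O(\xi+\eps)$, where
\[
W(y)=\eta\Big(\frac{|x-y|}{\ell\max\{R(h(x)/\ell),R(h_0(y)_+/\ell)\}}\Big).
\]
Reversing the tangential component of $y-x$ preserves $W$ and the half-space $\{h_0\ge0\}$, and changes the sign of $f$. So over this half-space, $Wf$ has integral zero, and its maximum and minimum add up to zero. The function $Wf$ is $C$-Lipschitz, of size $O(\eps)$, and supported in $B(x,T\eps/3)$. There $\Omega$ and the half-space differ only within a slab of width $C\eps^2$. By \eqref{eq:cover}, the maximum and minimum of $w_{xy}f(y)$ over the vertices add up to $O(\eps(\zeta+\eps))$. By \eqref{eq:bern} for the components of $W(y)(y-x)/\eps$, we also have $\sum_yw_{xy}f(y)=O(k\eps(\xi+\eps))$.

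For a small constant $c_0$, the ball $B'=B(x+2c_0\eps\mathbf n,c_0\eps)$ lies in $\Omega$. By \eqref{eq:bern} it contains at least $ck$ vertices, all with $w_{xy}\ge\eta(1/2)$. Thus $ck\le\sum_yw_{xy}\le Ck$, and
\begin{equation}\label{eq:tang}
\mN_x[f]=O(\eps(\zeta+\eps)).
\end{equation}

We turn to the normal part. Since $\varphi\ge T-1/\Lambda$ and $t<T$, we have $e\ge-\varphi'(t)/\Lambda$ everywhere. On $B'$ we have $h/\eps\ge t+c_0$, so $e\ge c_0\varphi'(t)$ there by convexity. The weighted average of $e$ is therefore at least $\varphi'(t)(c_1-1/\Lambda)$, with $c_1>0$ independent of $\Lambda$. Subtracting $\mu\eps e$ from $f$ raises each of the maximum and the minimum in \eqref{eq:Lp} by at most $\mu\eps\eta(0)\varphi'(t)/\Lambda$. Hence
\[
\mN_x[f-\mu\eps e]-\mN_x[f]\le-\mu\eps\varphi'(t)\Big(c_1A_p-\frac{A_p+2\eta(0)B_p}{\Lambda}\Big).
\]
Because $p<\infty$, we have $A_p>0$, and we fix $\Lambda$ so that the bracket is at least $c_1A_p/2$. Now $\varphi'(t)\ge e^{-\Lambda T}$, and $|e|\le T$ at the neighbors of $x$. So the left side lies between $-C\mu\eps$ and $-c\mu\eps$. Together with \eqref{eq:layer} and \eqref{eq:tang}, this proves (ii).
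\end{proof}

We use the theorem in the following form.

\begin{corollary}\label{cor:touch}
Let $2\le p<\infty$. There is $C_1$ such that the following holds on $\mG$. Let $u_n$ solve \eqref{eq:bvp}, let $x\in\X_n\setminus\mO$, and let $\psi$ be a test function at $Px$ of scale $r$. Suppose that
\begin{align}
\Delta_p^s\psi(Px)&\le-C_1G\big(\lambda+\eps^\beta r^{-1-\beta}\big),\label{eq:a}\\
\partial_\nu\psi(Px)&\ge C_1G\big(\lambda+\eps r^{-1}\big)\quad\text{if }h(x)<2T\eps.\label{eq:b}
\end{align}
Then $u_n-\psi\circ P$ is strictly larger at some neighbor of $x$ than at $x$.
\end{corollary}

\begin{proof}
Otherwise $0=\mL_pu_n(x)\le\mL_p(\psi\circ P)(x)$. If $h(x)<T\eps$, this contradicts Theorem \ref{thm:cons}(ii). If $h(x)\ge T\eps$, then $Px=x$, and we claim that $\psi(Py)\le\psi(y)$ at all neighbors $y$. Indeed, if $Py\ne y$, then $h(x)<2T\eps$. By \eqref{eq:b}, $\psi$ then decreases along the inward normal segment from $y$ to $Py$. So $\mL_p(\psi\circ P)(x)\le\mL_p\psi(x)$, which is negative by Theorem \ref{thm:cons}(i).
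\end{proof}

\subsection{Discrete to continuum convergence for finite \texorpdfstring{$p$}{p}}
From now on $\mO\subset\X_n$ is nonempty, $\Gamma\subset\Ob$ is nonempty and closed, $\sigma$ is the Hausdorff distance between $\mO$ and $\Gamma$, and $g:\Ob\to\R$ is Lipschitz. For $d<p<\infty$ put $\omega=\rho^{1-p/d}$, and let $u^{(p)}$ be the unique minimizer of
\[
\int_\Omega\omega|\nabla u|^p\,dx\qquad\text{among }u\in W^{1,p}(\Omega)\subset C(\Ob)\text{ with }u=g\text{ on }\Gamma.
\]
For $C^2$ functions with $\nabla u\neq0$ we have
\begin{equation}\label{eq:div}
\dv(\omega|\nabla u|^{p-2}\nabla u)=p\,\omega\rho^{2/d}|\nabla u|^{p-2}\Delta_p^su.
\end{equation}
So $u^{(p)}$ is the weak solution of $\Delta^s_pu=0$ in $\Omega\setminus\Gamma$, with $\partial_\nu u=0$ on $\partial\Omega\setminus\Gamma$.

\begin{theorem}[Finite $p$]\label{thm:finite}
Let $d<p<\infty$. There are $C,c,\gamma>0$, depending only on $\Omega,\rho,\eta,p$, with the following property. If $\lambda\le c$, then with probability at least $1-n^{-2}$ the solution of \eqref{eq:bvp} satisfies
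\[
\max_{\X_n}|u_n-u^{(p)}|\le C\Lip(g)\big(\sigma^{1-d/p}+\lambda^\gamma\big)
\]
simultaneously for all $\mO$, $\Gamma$ and $g$.
\end{theorem}

\begin{remark}
For finitely many labels take $\Gamma=\mO=\{X_1,\dots,X_m\}$, so that $\sigma=0$. The Borel--Cantelli lemma then gives almost sure uniform convergence under \eqref{eq:range}. Taking $\Gamma=\partial\Omega$ gives a rate for the boundary value problem of \cite{FCL}. The restriction $p>d$ is natural for such general $\Gamma$, since points have zero $p$-capacity when $p\le d$.
\end{remark}

In the proofs we normalize $\Lip(g)\le1$ and put $\alpha=1-d/p$. We first show that the labels are attained continuously. We use Calder's barrier $|x-y|^\alpha$ \cite{C1}, tilted so as to satisfy \eqref{eq:b}.

\begin{lemma}\label{lem:holder}
If $\lambda\le c$, then on $\mG$ we have $|u_n(x)-g(y)|\le C(|x-y|+\eps)^\alpha$ for all $x\in\X_n$ and $y\in\mO$.
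\end{lemma}

\begin{proof}
We may assume $g(y)=0$, and by oddness it suffices to prove the upper bound. For $0<\kappa\le1/2$ let
\[
m(x)=|x-y|-\kappa(h(x)-h(y)),\qquad \varrho=|x-y|.
\]
Then $|m-\varrho|\le\kappa\varrho$, and the first and second derivatives of $m$ differ from those of $\varrho$ by $O(\kappa)$. Therefore
\[
p\rho^{2/d}\Delta_p^s(m^\alpha)=\alpha\varrho^{\alpha-2}\big((p-1)\alpha-(p-d)+O(\kappa+\varrho)\big).
\]
Since $(p-1)\alpha<p-d$, we can fix $\kappa$ so that $\Delta_p^s(m^\alpha)\le-c\varrho^{\alpha-2}$ for small $\varrho$. If $h(x)\le2T\eps$, then
\[
(x-y)\cdot\nabla h(x)\le h(x)-h(y)+C\varrho^2\le2T\eps+C\varrho^2,
\]
so $\partial_\nu m\ge\kappa-2T\eps/\varrho-C\varrho$. For $\varrho\ge C\eps$, the function $m^\alpha$ is a test function at $x$ of scale $c\varrho$, with $\beta=1$ and $G$ comparable to $\varrho^{\alpha-1}$. Thus there are constants $C_2,r_1$ such that $m^\alpha$ satisfies \eqref{eq:a} and \eqref{eq:b} at every vertex $x$ with $C_2\eps\le|Px-y|\le r_1$.

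Let $\psi=C_3m^\alpha$, with $C_3$ so large that $\psi\ge\varrho$ on $\Ob$, and $\psi\ge\operatorname{diam}\Omega$ where $\varrho\ge r_1$. Let $M$ be the maximum of $u_n-\psi\circ P$, attained at $x_0$. It suffices to show $M\le C\eps^\alpha$. If $x_0\in\mO$, then $M\le T\eps$. If $|Px_0-y|\ge r_1$, then $M\le0$. By Corollary \ref{cor:touch}, the only other case is $|Px_0-y|<C_2\eps$.

In that case Lemma \ref{lem:sample} joins $x_0$ to $y$ by at most $C$ edges of weight at least $\eta(1/2)$. On this path and at its neighbors, $\psi\circ P\le C_4\eps^\alpha$. So $v=M+C_4\eps^\alpha-u_n$ is nonnegative there, and $v(x_0)\le C_4\eps^\alpha$. If $x$ is an unlabeled vertex of the path and $x'$ is the next vertex, then
\[
0=\eps^2\mL_pv(x)\ge-A_pv(x)+B_p\big(w_{xx'}(v(x')-v(x))-\eta(0)v(x)\big).
\]
Since $B_p>0$, this gives $v(x')\le Cv(x)$. At the first labeled vertex $y'$ of the path we therefore have $v(y')\le C\eps^\alpha$. Hence $M\le v(y')+g(y')\le C\eps^\alpha$.
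\end{proof}

The limit $u^{(p)}$ need not be $C^2$ at its critical points, so we cannot use it as a test function. As in Juutinen, Lindqvist and Manfredi \cite{JLM}, we add a source term and double the variables, which keeps the contact point away from the critical set. We need a quantitative version of this argument that also works at the boundary.

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Let $\beta$ be the exponent in \eqref{eq:reg}. For a large constant $N$, fixed in Step 4, set
\[
r=\lambda^{1/N},\qquad t=r^{(p+2)/\beta},\qquad K=\frac1{tr^2}.
\]
We may assume that $r$ is small and that $\eps\le r^N\le t$. Write $u=u^{(p)}$.

\emph{Step 1: a strict supersolution.} Let $v$ minimize $\frac1p\int_\Omega\omega|\nabla v|^p-r\int_\Omega v-r\int_{\partial\Omega}v$ subject to $v=g$ on $\Gamma$. In the weak sense,
\begin{equation}\label{eq:v}
-\dv(\omega|\nabla v|^{p-2}\nabla v)=r\ \text{ in }\Omega\setminus\Gamma,\qquad\omega|\nabla v|^{p-2}\partial_\nu v=r\ \text{ on }\partial\Omega\setminus\Gamma.
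\end{equation}
Test the Euler--Lagrange equations of $u$ and $v$ with $v-u$, which vanishes on $\Gamma$. Monotonicity of the $p$-Laplacian and Morrey's inequality give
\[
\|\nabla(v-u)\|_{L^p}^p\le Cr\|v-u\|_{L^\infty}\le Cr\|\nabla(v-u)\|_{L^p}.
\]
Also $\|\nabla u\|_{L^p}\le C$, by comparison of energies with $g$. Hence
\begin{equation}\label{eq:vu}
\|v-u\|_{L^\infty}\le Cr^{1/(p-1)},\qquad[v]_{C^{0,\alpha}(\Ob)}\le C.
\end{equation}

\emph{Step 2: doubling.} Let $\Theta(x)=x+t\nabla h(x)$. It maps $\Ob$ to points of $\Omega$ at distance at least $t$ from $\partial\Omega$. Let $(x_0,y_0)$ maximize
\[
\Phi(x,y)=u_n(x)-v(y)-\tfrac K2|\Theta(Px)-y|^2\qquad\text{over }\X_n\times\Ob.
\]
Put $\bar x=Px_0$ and $z=\Theta(\bar x)-y_0$. Comparison with $y=\Theta(\bar x)$ gives
\begin{equation}\label{eq:z}
\tfrac K2|z|^2\le v(\Theta(\bar x))-v(y_0).
\end{equation}
So $|z|\le Cr\sqrt t$, and $|x_0-y_0|\le r/2$. We claim that
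\begin{equation}\label{eq:claim}
\dist(x_0,\Gamma)\le\sigma+2r.
\end{equation}
Suppose not. Then $x_0$ is unlabeled, and \eqref{eq:reg} holds on $B(x_0,r)\cap\Ob$. The right side of \eqref{eq:z} is thus at most $C|z|/r$, so $|z|\le Ctr<t/2$. Consequently $B(y_0,t/2)\subset\Omega$ and $|y_0-\bar x|\le2t$. In particular $q:=\nabla v(y_0)=Kz$, and $|q|\le C/r$.

\emph{Step 3: regularity at $y_0$.} A paraboloid with gradient $q$ and Hessian $-KI$ touches $v$ from below at $y_0$. By \eqref{eq:visc}, $r\le C|q|^{p-2}(K+|q|)\le CK|q|^{p-2}$. Thus
\[
|q|\ge c(tr^3)^{1/(p-2)}.
\]
We can therefore take $\varrho=r^{N_1}$, with $N_1$ independent of $N$, so that $\varrho\le t/2$, $\varrho|q|^{1-p}\le1$ and $\varrho^\beta[\nabla v]_{C^{0,\beta}(B(y_0,\varrho))}\le|q|/2$. On the unit ball, the gradient of $\tilde v(y)=(v(y_0+\varrho y)-v(y_0))/(\varrho|q|)$ has length between $1/2$ and $3/2$ and is bounded in $C^{0,\beta}$. So the equation for $\tilde v$ is uniformly elliptic. In nondivergence form, its coefficients and right side are bounded in $C^{0,\beta}$. By difference quotients and the interior Schauder estimate \cite{GT}, $\|\tilde v\|_{C^{2,\beta}(B(0,1/2))}\le C$. In particular, \eqref{eq:div} and \eqref{eq:v} give
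\begin{equation}\label{eq:strict}
\Delta_p^sv(y_0)\le-cr|q|^{2-p}\le-cr^{p-1}.
\end{equation}

\emph{Step 4: the test function.} Put $q'=D\Theta(\bar x)^Tq$, so that $|q'-q|\le Ct|q|$. Choose a rotation $Q$ with $Qq'/|q'|=q/|q|$ and $|Q-I|\le Ct$. Define
\[
Y(x)=y_0+Q(x-\bar x),\qquad\psi(x)=v(Y(x))+\tfrac K2|\Theta(x)-Y(x)|^2.
\]
Since $q=Kz$, we find
\[
\nabla\psi(\bar x)=q',\qquad\nabla^2\psi(\bar x)=Q^T\nabla^2v(y_0)Q+O(Kt^2+t|q|).
\]
The error is $O(tr^{-2})=O(r^p)$. By the choice of $Q$, the values of $\Delta\psi$ and $\Delta_\infty\psi$ at $\bar x$ agree with those of $\Delta v$ and $\Delta_\infty v$ at $y_0$ up to this error. The drift terms differ by $O(t|q|)$. So \eqref{eq:strict} gives
\[
\Delta_p^s\psi(\bar x)\le-cr^{p-1}.
\]
If $h(x_0)<2T\eps$, let $y_1$ be the point of $\partial\Omega$ nearest to $x_0$. Then $|y_1-y_0|\le Ct$. By \eqref{eq:v} and \eqref{eq:reg} we have $\partial_\nu v(y_1)\ge cr^{p-1}$, and hence
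\[
\partial_\nu\psi(\bar x)\ge\partial_\nu v(y_1)-Cr^{-2}t^\beta-Ct|q|\ge cr^{p-1}.
\]

By Step 3, the Hessian of $\psi$ and its $C^{0,\beta}$ seminorm on $B(\bar x,\varrho/2)$ are bounded by a fixed negative power of $r$, and $|q'|$ is at least a fixed positive power of $r$. So for large $N$, $\psi$ is a test function at $\bar x$ of scale $r^{N_2}$, with $N_2$ independent of $N$. The right sides of \eqref{eq:a} and \eqref{eq:b} are then $O(r^{N\beta-2N_2-1})$. We fix $N$ so that this is $O(r^p)$, and Corollary \ref{cor:touch} applies. But at every neighbor $x$ of $x_0$,
\[
u_n(x)-\psi(Px)=\Phi(x,Y(Px))\le\Phi(x_0,y_0)=u_n(x_0)-\psi(Px_0).
\]
This contradiction proves \eqref{eq:claim}.

\emph{Step 5: conclusion.} By \eqref{eq:claim}, Lemma \ref{lem:holder} and \eqref{eq:vu}, both $u_n(x_0)$ and $v(y_0)$ are within $C(\sigma+r)^\alpha$ of $g(x_0)$. So every vertex $x$ satisfies
\[
u_n(x)-v(\Theta(Px))\le\Phi(x_0,y_0)\le C(\sigma+r)^\alpha.
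\]
With \eqref{eq:vu} this gives $u_n-u\le C(\sigma^\alpha+r^\alpha+r^{1/(p-1)})$. Replacing $g$ by $-g$ gives the lower bound.
\end{proof}

\subsection{Discrete to continuum convergence for Lipschitz learning}
The proof of Theorem \ref{thm:cons}(ii) needed $A_p>0$: it is the random walk that carries the game out of the layer. Without it the limit changes. With $\rho_*$ as in \eqref{eq:weight}, define
\[
d_*(x,y)=\inf\int_0^1\rho_*(\chi(t))|\chi'(t)|\,dt,
\]
where the infimum is over Lipschitz curves $\chi$ in $\Ob$ from $x$ to $y$. This is a length metric comparable to the Euclidean distance, so $(\Ob,d_*)$ is a compact geodesic space. Let $u^{(\infty)}$ be the AMLE of $g|_\Gamma$ in this space.

\begin{theorem}[Lipschitz learning]\label{thm:inf}
Let $p=\infty$. There are $C,c>0$, depending only on $\Omega,\rho,\eta$, with the following property. If $C\log n\le k\le cn$, then with probability at least $1-n^{-2}$ the solution of \eqref{eq:bvp} satisfies
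\[
\max_{\X_n}|u_n-u^{(\infty)}|\le C\Lip(g)\bigg(\sigma+\Big(\frac{\log n}k\Big)^{\frac1{3d}}+\Big(\frac kn\Big)^{\frac1{4d}}\bigg)
\]
simultaneously for all $\mO$, $\Gamma$ and $g$.
\end{theorem}

We follow the strategy of \cite{BCR1}, which passes from graph distances to solutions by the method of Armstrong and Smart \cite{AS1}. The new ingredient is the limiting metric. Give the edge $xy$ the length $\eps r_0\eta(r_0)/w_{xy}$, and let $d_n$ be the shortest path distance. For $x\in\Ob$ let $\hat x$ be a nearest vertex, and put $d_n(x,y)=d_n(\hat x,\hat y)$ and $u_n(x)=u_n(\hat x)$.

\begin{proposition}\label{prop:metric}
On $\mG$ we have $|d_n(x,y)-d_*(x,y)|\le C(\zeta\,d_*(x,y)+\eps)$ for all $x,y\in\Ob$.
\end{proposition}

\begin{proof}
\emph{Upper bound for $d_n$.} Take a curve from $x$ to $y$ of weighted length at most $d_*(x,y)+\eps$. Consider an excursion into $\Omega$ that starts and ends on $\partial\Omega$ and stays in $\{h\le c_2\}$. Projecting it onto $\partial\Omega$ multiplies its weighted length by at most $2^{-1/d}(1+Cc_2)$, which is less than $1$ for a small constant $c_2$. We project all such excursions. Every other excursion has length at least $c_2$, and $d_*\le C$. So the new curve consists of at most $C$ arcs, each of which lies in $\partial\Omega$ or, apart from its endpoints, in $\Omega$.

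On a given arc let $a=2^{-1/d}\rho^{1/d}$ in the first case and $a=\rho^{1/d}$ in the second. In both cases $s\ge\eps/a$ on the arc. Place points $x_i$ along the arc, with arclength $(1-C_5(\zeta+\eps))r_0\eps/a(x_i)$ from $x_i$ to $x_{i+1}$ and one shorter step at the end. For large $C_5$, \eqref{eq:cover} and Lemma \ref{lem:sample} give $|\hat x_i-\hat x_{i+1}|\le r_0\eps_k(\hat x_i)$. Hence $d_n(x_i,x_{i+1})\le r_0\eps$. Each full step has weighted length at least $(1-C(\zeta+\eps))r_0\eps$. Summing over the steps and arcs gives $d_n\le(1+C(\zeta+\eps))d_*+C\eps$.

\emph{Lower bound for $d_n$.} On a neighborhood of $\Ob$ define
\[
S(x)=x-\min\{h(x),2T\eps\}\nabla h(x).
\]
On $\Ob\cup\{|h|\le2T\eps\}$ this map takes values in $\Ob$, moves points by at most $2T\eps$, and stretches curves by at most $1+C\eps$. It sends $\{|h|\le2T\eps\}$ into $\partial\Omega$.

By \eqref{eq:kernel}, an edge $xy$ has length at least $\eps|x-y|/\max\{\eps_k(x),\eps_k(y)\}$. By Lemma \ref{lem:sample} this is at least
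\[
(1-C(\xi+\eps))\,2^{-1/d}\rho(x)^{1/d}|x-y|.
\]
The factor $2^{-1/d}$ can be omitted if $h(x),h(y)\ge T\eps$. Otherwise $S$ maps the segment $[x,y]$ into $\partial\Omega$. In either case $d_*(Sx,Sy)$ is at most $1+C(\xi+\eps)$ times the length of the edge. Summing along a shortest path gives $d_*\le(1+C(\xi+\eps))d_n+C\eps$. Since $d_*\le C$ and $\xi\le\zeta$, the two bounds prove the proposition.
\end{proof}

The next lemma is the comparison with graph distance functions from \cite{BCR1}. We include its short proof.

\begin{lemma}\label{lem:cone}
Let $Z\subset\X_n\setminus\mO$, $x\in\X_n\setminus Z$, $a\in\R$ and $b\ge0$. If $u_n\le a+b\,d_n(x,\cdot)$ at all vertices outside $Z$ that have a neighbor in $Z$, then the same inequality holds in $Z$.
\end{lemma}

\begin{proof}
Suppose not. Among the maximizers of $u_n-b\,d_n(x,\cdot)$ over $Z$ and its neighbors, let $y$ be closest to $x$ for $d_n$. Then $y\in Z$. With $b'=b\eps r_0\eta(r_0)$, every vertex $z$ satisfies $w_{yz}(u_n(z)-u_n(y))\le b'$. The predecessor $z$ of $y$ on a shortest path from $x$ is not a maximizer, so it satisfies $w_{yz}(u_n(z)-u_n(y))<-b'$. Hence $\mL_\infty u_n(y)<0$, a contradiction.
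\end{proof}

For $0<\tau\le1$ let $B_\tau(x)$ be the closed $d_*$-ball, and set
\[
D^+f(x)=\sup_{B_\tau(x)}f-f(x),\qquad D^-f(x)=f(x)-\inf_{B_\tau(x)}f.
\]
The following lemma combines the patching construction of \cite{PSSW,AS2} with Jensen's concave change of variables \cite{J}.

\begin{lemma}\label{lem:bias}
Let $A\subsetneq\Ob$ and $\vartheta>0$. Let $U,V$ be bounded functions on $\Ob$ with $0\le V\le1$. If $D^-U\le(1+\vartheta)D^+U$ and $D^+V\le D^-V$ on $A$, then
\[
\sup_{\Ob}(U-V)\le\sup_{\Ob\setminus A}(U-V)+C\sqrt{\vartheta/\tau}.
\]
\end{lemma}

\begin{proof}
Let $\delta=\sqrt{\vartheta\tau}$ and $Z=\{x\in A:D^-V(x)\le\delta\}$. For $x\in Z$ we have $|V-V(x)|\le\delta$ on $B_\tau(x)$. Define $V_1(x)$ as the infimum of $V(x_j)+j\delta$ over sequences $x=x_0,\dots,x_j$ with $d_*$-steps at most $\tau$, with $x_0,\dots,x_{j-1}\in Z$ and $x_j\notin Z$. Every point is within $C/\tau$ steps of $\Ob\setminus A$. Hence $V\le V_1\le V+C\delta/\tau$, and $V_1=V$ outside $Z$.

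On $Z$ we have $D^-V_1=\delta$ by construction. If $x\in A\setminus Z$, the points $y\in B_\tau(x)$ with $V(y)<V(x)-\delta$ lie outside $Z$, so $D^-V_1(x)=D^-V(x)$. Now let $x\in A$ and $y\in B_\tau(x)$. Then $V_1(y)-V_1(x)$ is at most $\delta$ if $y\in Z$, and at most $D^+V(x)$ if $y\notin Z$. Therefore
\[
D^+V_1\le D^-V_1=\max\{\delta,D^-V\}\qquad\text{on }A.
\]
Put $\kappa=2\vartheta/\delta$ and $V_2=(1-e^{-\kappa V_1})/\kappa$. On $A$ we obtain $D^-V_2\ge e^{\kappa\delta}D^+V_2\ge(1+2\vartheta)D^+V_2$, and $\inf_AD^-V_2>0$.

Suppose that some $x\in A$ attains $\sup_{\Ob}(U-V_2)$ up to an error $\iota$. At this point $D^+U\le D^+V_2+\iota$ and $D^-V_2\le D^-U+\iota$, so
\[
D^-V_2\le\frac{1+\vartheta}{1+2\vartheta}D^-V_2+(2+\vartheta)\iota.
\]
This is impossible for small $\iota$. Hence $\sup_{\Ob}(U-V_2)=\sup_{\Ob\setminus A}(U-V_2)$. Since $V-\kappa/2\le V_2\le V+C\delta/\tau$, the lemma follows.
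\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inf}]
Let $\Lip(g)\le1$ and write $u=u^{(\infty)}$. Every edge has graph length at least $c\eps$ and Euclidean length at most $C\eps$, so $g$ is $C$-Lipschitz for $d_n$ on $\X_n$. Lemma \ref{lem:cone}, applied to $\pm u_n$ with $Z=\X_n\setminus\mO$, gives
\begin{equation}\label{eq:lip}
|u_n(x)-g(y)|\le Cd_n(x,y)\le C(|x-y|+\eps)\qquad(x\in\Ob,\ y\in\mO).
\end{equation}
Put $\tau=\zeta^{1/3}+\eps^{1/4}$ and $\theta=C_6(\zeta+\eps/\tau)$, with $C_6$ large. We may assume $\tau\le1$ and $\theta\le1/4$. Define
\[
U(x)=\sup_{B_\tau(x)}u_n,\qquad V(x)=\inf_{B_\tau(x)}u,\qquad A=\{x:d_*(x,\Gamma\cup\mO)>2\tau\}.
\]

Fix $x\in A$. Let $M=\sup_{B_{2\tau}(x)}u_n$, and let $Z$ be the set of vertices $y\ne\hat x$ with $d_n(x,y)<(2-\theta)\tau$. By Proposition \ref{prop:metric}, $Z$ and its neighbors lie in $B_{2\tau}(x)$, and $d_n(x,\cdot)\le(1+\theta)\tau$ on $B_\tau(x)$. Apply Lemma \ref{lem:cone} with center $\hat x$, $a=u_n(x)$ and $b=(M-u_n(x))/((2-\theta)\tau)$. It gives
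\[
U(x)\le\frac{1+\theta}{2-\theta}M+\frac{1-2\theta}{2-\theta}u_n(x).
\]
Since the space is geodesic, $M=\sup_{B_\tau(x)}U$. Also $u_n(x)\le\inf_{B_\tau(x)}U$. Hence $(1-2\theta)D^-U\le(1+\theta)D^+U$, and so $D^-U\le(1+6\theta)D^+U$ on $A$. Likewise, comparison of $u$ with cones on $\{0<d_*(x,\cdot)<2\tau\}$ gives $2V(x)\ge u(x)+\inf_{B_{2\tau}(x)}u$. Hence $D^+V\le D^-V$ on $A$.

Points outside $A$ are within $C(\tau+\sigma)$ of both $\mO$ and $\Gamma$. By \eqref{eq:lip} and $\Lip(u)\le C$, we have $U-V\le C(\tau+\sigma)$ there. The oscillation of $V$ is at most $C$, so Lemma \ref{lem:bias} applies after an affine normalization. Since $\theta/\tau\le C\tau^2$, it gives
\[
u_n-u\le U-V\le C(\tau+\sigma).
\]
Replacing $g$ by $-g$ completes the proof.
\end{proof}

\subsection{The limits in \texorpdfstring{$n$ and $p$}{n and p} do not commute}
In binary classification one uses the labels $0$ and $1$ and thresholds the solution at $1/2$. The boundary layer changes the outcome.

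\begin{corollary}\label{cor:commute}
For every $\Omega$ and $\rho$ as above there are points $z_0,z_1\in\Omega$, a ball $B\subset\Omega$ and $p_0<\infty$ with the following property. If $\Gamma=\{z_0,z_1\}$ and $g(z_i)=i$, then
\[
\max_Bu^{(p)}<\tfrac12<\min_Bu^{(\infty)}\qquad\text{for all }p_0\le p<\infty.
\]
Hence, for $\mO=\{\hat z_0,\hat z_1\}$, $k$ as in \eqref{eq:range} and each fixed $p\in[p_0,\infty)$, almost surely for all large $n$, $p$-Laplacian learning and Lipschitz learning assign opposite classes to every vertex in $B$.
\end{corollary}

\begin{proof}
Define $d_\rho$ like $d_*$, but with the weight $\rho^{1/d}$ on all of $\Ob$. We first find points with
\begin{equation}\label{eq:three}
d_\rho(z_0,x)<\tfrac12d_\rho(z_0,z_1),\qquad d_*(x,z_1)<\tfrac12d_*(z_0,z_1).
\end{equation}
Consider the half-space $\{y_d\ge0\}$ with $\rho=1$. Put $\kappa=2^{-1/d}$, $L=1+\kappa/2$, $z_0=-\kappa e_1+\sqrt{1-\kappa^2}\,e_d$ and $z_1=e_1/2$. The function $\kappa y_1-\sqrt{1-\kappa^2}\,y_d$ is $1$-Lipschitz for $d_*$, so $d_*(z_0,z_1)\ge L$. Moreover $|z_0|=1$ and $L<|z_0-z_1|<2$. Choose $x$ on the segment $[z_0,0]$ with $L<2|x-z_0|<|z_0-z_1|$. The path from $x$ to $z_1$ through $0$ gives $d_*(x,z_1)\le L-|x-z_0|<L/2$. This proves \eqref{eq:three} in the half-space.

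Now shrink this configuration, and map it into $\Ob$ by a boundary chart whose differential at $0$ is orthogonal. Up to a common factor, both metrics are distorted by $1+o(1)$. The strict inequalities \eqref{eq:three} therefore hold in $\Ob$. They persist when $z_1$ is moved slightly into $\Omega$, and for all $x$ in a small ball $B$. On $B$ we get $u^{(\infty)}\ge1-d_*(\cdot,z_1)/d_*(z_0,z_1)>1/2$.

Let $D=d_\rho(z_0,z_1)$. The energy for finite $p$ is $\int_\Omega(\rho^{-1/d}|\nabla u|)^p\rho\,dx$. Comparing $u^{(p)}$ with $d_\rho(z_0,\cdot)/D$ and using H\"older's inequality, we find
\[
\|\rho^{-1/d}\nabla u^{(p)}\|_{L^m(\rho\,dx)}\le1/D\qquad(d<m\le p).
\]
So every sequence $p\to\infty$ has a subsequence along which $u^{(p)}$ converges uniformly, and the limit is $1/D$-Lipschitz for $d_\rho$ and vanishes at $z_0$. By \eqref{eq:three}, $\limsup_{p\to\infty}\max_Bu^{(p)}<1/2$. The last assertion follows from Theorems \ref{thm:finite} and \ref{thm:inf} and the Borel--Cantelli lemma.
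\end{proof}

\section{Conclusions}
On symmetric $k$-NN graphs, game-theoretic $p$-Laplacian learning with $p>d$ has a continuum limit for arbitrary label sets, and converges to it at an algebraic rate. For finite $p$ the long edges near the boundary leave only the Neumann condition. For $p=\infty$ they shorten distances along the boundary, and this affects the classification in the interior.

Several questions are not settled here. The exponent $\gamma$ in Theorem \ref{thm:finite} depends on the $C^{1,\beta}$ theory and is not explicit, and we do not claim that either rate is sharp. We have not determined the boundary behavior when $k$ is bounded, or when $p$ grows with $n$. The latter regime should contain the transition between the two limits.

\appendix
\section{Review of the continuum problems}\label{sec:app}

\subsection*{The weighted \texorpdfstring{$p$}{p}-Laplacian}
Bounded weak solutions of conormal problems of the form \eqref{eq:v} are $C^{1,\beta}$ for some $\beta\in(0,1)$, both in the interior \cite{DB} and up to the boundary \cite[Theorem 2]{Li}. The estimates are local. The exponent and the norm depend only on $d$, $p$, the $C^1$ norm and lower bound of $\omega$, the $C^2$ character of the boundary, and bounds for the data and for the oscillation of the solution. None of these deteriorates under dilation by $1/r$, for $r\le1$. So the solution $v$ of \eqref{eq:v} satisfies
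\begin{equation}\label{eq:reg}
|\nabla v|\le Cr^{-1},\qquad[\nabla v]_{C^{0,\beta}}\le Cr^{-2}\qquad\text{on }\{x\in\Ob:\dist(x,\Gamma)\ge r\},
\end{equation}
and its boundary condition holds pointwise on this set.

Weak solutions are also viscosity solutions (compare \cite{JLM}). That is, if $\phi\in C^2$ touches $v$ from below at $y_0\in\Omega\setminus\Gamma$, then
\begin{equation}\label{eq:visc}
-\dv(\omega|\nabla\phi|^{p-2}\nabla\phi)(y_0)\ge r.
\end{equation}
Indeed, the left side is a continuous function of the point, since $p>2$. If \eqref{eq:visc} failed, $\phi-|\cdot-y_0|^4+a^4$ would be a subsolution on a small ball $B(y_0,a)$. It lies below $v$ on the boundary of the ball and above $v$ at $y_0$, which contradicts the weak comparison principle.

\subsection*{Absolutely minimal Lipschitz extensions}
Let $(\Ob,d_*)$ be a compact length space, and let $g$ be Lipschitz on a nonempty closed set $\Gamma$. An AMLE of $g$ is a continuous extension $u$ whose Lipschitz constant on each open set $Z\subset\Ob\setminus\Gamma$ equals its Lipschitz constant on $\partial Z$. Here open sets and boundaries are relative to $\Ob$. The AMLE exists, is unique, and has the same Lipschitz constant as $g$ \cite[Theorem 1.4]{PSSW}. It satisfies comparison with cones \cite{CDP,PSSW}: if $Z$ is open with $\overline Z\cap\Gamma=\emptyset$, $x\notin Z$ and $b\ge0$, then an inequality $\pm u\le a+b\,d_*(x,\cdot)$ on $\partial Z$ extends to $Z$.

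\end{document}
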